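# Decentralized Global Stabilization of Unknown Infinite Networks with Two-Way Coupling: Necessary and Sufficient Conditions on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when noisy data allow an unknown infinite network of polynomial subsystems to be globally stabilized by decentralized feedback. We assume that the interconnection graph has bounded degree and Yu's property A, as lattices and trees do, and that each input affects all neighboring subsystems with uniformly nonzero gain. Stability means global exponential stability in $\ell^2$, with peak bounds independent of the network size and tolerance of small coefficient variations.

We prove that one decentralized controller stabilizes all networks consistent with the data if and only if each of them, separately but with common bounds, can be stabilized by a centralized controller that knows its model. Both statements are equivalent to two open-loop controllability conditions, one on the network and one on the leading-degree part of each subsystem. No small-gain condition or common Lyapunov function is needed, and the noise need not be small. For linear subsystems, property A can be dropped. The controller is periodic and discontinuous. It uses memory, a common clock and exact local state measurements, but no communication links. The result settles feasibility and does not provide practical constants.

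## 1 Introduction

Power grids, vehicle formations and similar systems consist of many units whose number varies and whose models are poorly known. A guarantee that should survive the growth of such a system is conveniently stated for a countably infinite network. Ideally, each unit is controlled from its own state by a rule designed from its own data. This paper asks exactly when that is possible.

### 1.1 Key Challenges and Recent Studies

Zaker et al. (2026a) gave a sufficient condition for polynomial subsystems, and Zaker et al. (2026b) treated linear ones. They compute an input-to-state stability (ISS) Lyapunov function for each subsystem from a noisy trajectory. These functions are then combined through the small-gain theorem of Kawan et al. (2021).

That approach requires each subsystem to be stabilizable in isolation, the couplings to be dominated by local decay, and one Lyapunov function to serve all consistent models. When the test fails, it does not reveal whether better data or a different controller would help.

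### 1.2 Literature Overview

Van Waarde et al. (2020) introduced data informativity, which asks whether one controller works for all models consistent with the data. For static gains this is more demanding than stabilizability of each model, even for scalar plants (Peregudin and Dinh, 2026). Guo et al. (2022) give sufficient conditions for polynomial systems.

For finite linear networks with known models, fixed modes obstruct decentralized time-invariant feedback (Wang and Davison, 1973). Under strong connectivity, time-varying controllers remove this obstruction by signaling through the plant (Kobayashi et al., 1978; Anderson and Moore, 1981; Miller and Davison, 2011). Guarantees that scale with network size are available for linear networks whose controllers communicate, with known models (Shin et al., 2023) and unknown ones (Yu et al., 2023). Clarke et al. (1997) derived feedback stabilizability from open-loop controllability for known finite-dimensional nonlinear systems under centralized control.

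We borrow the idea of signaling from this literature, and the alternation of estimation and control from periodic adaptive control (Luo and Miller, 2002). We also use the determination of analytic responses by input jets (Wang and Sontag, 1989) and homogeneous approximation at infinity (Andrieu et al., 2008). Our planning step adapts the exchange argument used to analyze local search (Mustafa and Ray, 2010).

### 1.3 Contributions

We consider bounded-degree graphs with two-way coupling (Assumption 2.1) and property A (Assumption 2.2), and stability in the sense of Definition 2.3.

1. We characterize the data that permit decentralized global stabilization (Theorem 4.2). The condition is open-loop controllability of each consistent network, in the bulk and at infinity. To our knowledge, no necessary and sufficient condition was available for this problem.
2. We characterize the true networks for which sufficiently accurate data always succeed (Corollary 4.3).
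3. For linear subsystems, we obtain the corresponding equivalence without property A (Theorem 4.4).

The main difficulty is uniformity. Infinitely many subsystems, whose amplitudes differ by arbitrary factors, must learn and cooperate within one fixed period and without finite escape. One-way cascades are not covered by the sufficiency results, and Section 5.2 shows that the equivalence can fail for them.

### 1.4 Organization

Section 2 states the problem. Section 3 constructs the subsystem-level routines, and Section 4 composes them. Section 5 gives examples, and Section 6 concludes.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. For a family $x=(x_i)$, let $|x|_2^2=\sum_i|x_i|^2$ and $|x|_\infty=\sup_i|x_i|$. The graph ball of radius $R$ about $i$ is $\mathcal B(i,R)$.

Constants written as $c$ or hidden in $O(\cdot)$ may depend on parameters already fixed. They never depend on the node, the initial state, the consistent model, or parameters chosen later.

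## 2 Problem Description

### 2.1 Subsystems and Data

The subsystems are indexed by the nodes of a known countable undirected graph whose degrees are at most $\Delta$, where $\Delta\ge2$. Subsystem $i$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics

$$\dot x_i=A_i\mathcal F(x_i)+B_i\mathcal G(x_i)u_i+D_iw_i=S_iz_i(x,u).\tag{2.1}$$

Here $w_i$ stacks the states of the neighbors, $S_i=[A_i\ B_i\ D_i]$ is unknown, and $z_i$ stacks $\mathcal F(x_i)$, $\mathcal G(x_i)u_i$ and $w_i$. The vector $\mathcal F$ lists all monomials of degrees $1,\dots,d$. The matrix $\mathcal G$ stacks the products of $I_m$ with all monomials of degrees $0,\dots,d'$. Except in Theorem 4.4, we take $d\ge2$.

Keeping only the monomials of degree $d$ in $\mathcal F$ and of degree $d'$ in $\mathcal G$ gives the *leading system*

$$\dot\xi=A_i^{\rm top}\mathcal F^{\rm top}(\xi)+B_i^{\rm top}\mathcal G^{\rm top}(\xi)\nu.\tag{2.2}$$

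For every $r>0$, this system is invariant under the rescaling

$$x_i=r\xi,\qquad u_i=r^{d-d'}\nu,\qquad\text{rescaled time}=r^{d-1}t.\tag{2.3}$$

We use the data model of Zaker et al. (2026a). An experiment provides a matrix $\mathbf Q_i$ of samples of $z_i$, a matrix $\mathbf X_i^{\mathsf d}$ of noisy samples of $\dot x_i$, and a noise bound $\Lambda_i$. Given a prior bound $\varkappa$, the consistent models form the compact set

$$\mathcal C_i=\{S_i:\ \|S_i\|\le\varkappa,\ (\mathbf X_i^{\mathsf d}-S_i\mathbf Q_i)(\mathbf X_i^{\mathsf d}-S_i\mathbf Q_i)^\top\preceq\Lambda_i\Lambda_i^\top\},$$

which contains the true matrix. The consistent networks form $\mathcal C=\prod_i\mathcal C_i$. Our proofs apply to any nonempty compact sets $\mathcal C_i$ with a common norm bound. In particular, no rank condition is imposed.

### 2.2 Infinite Networks

The state space is $\ell^2$. For a constant input $u$, let $\mathcal D_i(x,u)$ collect the first $k_0$ time derivatives of $x_i$ at the state $x$. Put $H_{ij}(x,S)=\partial_{u_j}\mathcal D_i(x,0)$.

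**Assumption 2.1 (two-way coupling).** There is $k_0$ such that, for each $\rho>0$, the norm $|H_{ij}(x,S)|$ has a positive lower bound over all ordered pairs of neighbors $(i,j)$, all $S\in\mathcal C$ and all $|x|_\infty\le\rho$.

For example, if $d'=0$, it suffices that the matrices $D_{ij}B_j$ stay away from zero, where $D_{ij}$ is the block of $D_i$ that multiplies $x_j$.

**Assumption 2.2 (property A).** For each $\mu>0$ there are $R$ and nonnegative functions $\varphi_v$, one for each node $v$, such that $\varphi_v$ is supported in $\mathcal B(v,R)$, $\sum_v\varphi_v\equiv1$, and

$$\sum_v|\varphi_v(i)-\varphi_v(j)|\le\mu\quad\text{for all neighbors }i,j.$$

This is a standard form of the property introduced by Yu (2000). It holds for lattices, trees and graphs of uniformly subexponential growth, and it fails for sequences of expanders (Nowak and Yu, 2012).

### 2.3 Stability and Controllability

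A *controller* is a causal rule that produces $u$ from the history of $x$. It is *decentralized* if $u_i$ depends only on time and the history of $x_i$. It is *periodic* if it erases its memory and restarts at the multiples of a fixed period.

**Definition 2.3.** Let $\varepsilon,C,\kappa>0$, and let $\sigma$ be a nondecreasing function. A controller *robustly stabilizes* $S$ with these constants if the following holds. For all $x(0)\in\ell^2$ and all measurable perturbations with $\|V_i(t)\|\le\varepsilon$, the closed loop with coefficients $S_i+V_i(t)$ has a unique solution on $[0,\infty)$, and

$$|x(t)|_2\le Ce^{-\kappa t}|x(0)|_2,\qquad|u(t)|_2\le\sigma(|x(0)|_\infty)\,|x(0)|_2,$$

$$|x(t)|_\infty+|u(t)|_\infty\le\sigma(|x(0)|_\infty).$$

The first estimate implies uniform global asymptotic stability. The last says that peaks do not grow with the number of excited subsystems.

The following two conditions involve neither feedback nor perturbations.

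**(C1) Controllability in the bulk.** For all $\rho,q>0$ there are $T,M>0$ with this property. For every $S\in\mathcal C$ and every $x(0)\in\ell^2$ with $|x(0)|_\infty\le\rho$, some measurable input gives $|x(T)|_2\le q|x(0)|_2$ and, on $[0,T]$,

$$|x|_2,\ |u|_2\le M|x(0)|_2,\qquad|x|_\infty,\ |u|_\infty\le M.$$

**(C2) Controllability at infinity.** There are $T_\infty,M_\infty\ge1$ with this property. For every $i$, every $S_i\in\mathcal C_i$ and every unit vector $\xi(0)$, some measurable input steers (2.2) into $\{|\xi|\le1/4\}$ within time $T_\infty$, while $|\xi|,|\nu|\le M_\infty$.

> **Problem 2.4.** Characterize the data for which one decentralized controller robustly stabilizes every $S\in\mathcal C$ with common constants.

## 3 Data-Driven Design for the Subsystems

### 3.1 Envelopes and Protocols

Fix $\rho>0$ and $x^0\in\ell^2$ with $|x^0|_\infty\le\rho$. Put $X=|x^0|_2$. The *envelope* of $x^0$ is

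$$a_i=\max_j\Delta^{-\operatorname{dist}(i,j)}|x_j^0|.$$

It satisfies $|x_i^0|\le a_i\le\rho$, and $a_i\le\Delta a_j$ for neighbors. At most $\Delta^k$ nodes lie at distance $k$ from a given node, so $|a|_2^2\le2X^2$. Connected components on which $a$ vanishes remain at rest and are ignored.

Put $|y|_a=\sup_i|y_i|/a_i$, and write $y=O(a)$ if $|y|_a=O(1)$. The map $z$ is polynomial, involves only neighbors and vanishes at zero. On sets bounded in $|\cdot|_\infty$, it is therefore Lipschitz for both $|\cdot|_2$ and $|\cdot|_a$.

We allow an additive disturbance:

$$\dot x_i=S_iz_i(x,u)+\omega_i,\qquad S\in\mathcal C.\tag{3.1}$$

A *protocol* is a finite schedule that does not depend on $x^0$ or $S$. Each node samples its own state at prescribed instants, and computes its input from these samples and from numbers it has stored. Protocols start from states with $|x|_a\le2$.

A task is *fast* if, for every $\eta>0$, some protocol performs it with $u=O(a)$, lasts at most $\eta$, and moves the state by at most $\eta$ in $|\cdot|_a$. The protocol must do so whenever $|\omega|_a$ is below some positive bound. A finite sequence of fast tasks is fast.

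Schedules will use colorings in which nodes of equal color are far apart. Finitely many colors always suffice because the degree is bounded.

### 3.2 Signaling Through the Plant

**Lemma 3.1.** Let Assumption 2.1 hold, and fix $R,\delta>0$. Suppose that each node $j$ holds, for each $i\in\mathcal B(j,R)$, a vector of fixed length and size $O(a_j)$. Delivering these vectors with error at most $\delta a_i$ is a fast task.

**Proof.** By repetition and relaying, it suffices to let every node $j$ of one color send a scalar $\alpha=O(a_j)$ to its neighbors. Choose the coloring so that nodes of equal color are more than $k_0$ apart. For a neighbor $i$ of $j$, the only active input on which $\mathcal D_i$ depends is then $u_j$.

Let $H=H_{ij}$, evaluated at the start of the transmission. It is unknown, but $\underline H\le|H|\le\overline H$ with known positive bounds. Put $\Gamma=8\overline H/\underline H$. Let the *pilot* $\pi$ be the least power $\Gamma^k$, $k\in\mathbb Z$, that is at least $|\alpha|$. If $\alpha=0$, let $\pi=0$.

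Use $2m+1$ slots of length $\tau$. In the first slot all inputs vanish. In each of the others, $j$ applies $\beta\pi$ or $\beta\alpha$ to one of its $m$ input channels, where $\beta>0$ is small. In every slot, $i$ takes $k_0+1$ equally spaced samples and differentiates their interpolating polynomial. This gives $\mathcal D_i$, at the starting state of the transmission, with error $O(\tau+|\omega|_a\tau^{-k_0})a_i$.

Subtracting the first slot and dividing by $\beta$ gives

$$Y=\pi H+N,\qquad Y'=\alpha H+N',\qquad|N|,|N'|\le\epsilon a_i,$$

where $\epsilon=O\big(\beta+(\tau+|\omega|_a\tau^{-k_0})/\beta\big)$. We can make $\epsilon$ arbitrarily small by choosing first $\beta$, then $\tau$, then the disturbance bound.

The intervals $[\underline H\Gamma^k/2,\,2\overline H\Gamma^k]$ are disjoint. If $|Y|$ lies in the $k$-th, node $i$ sets

$$\hat\alpha=\Gamma^k\operatorname{sat}\big(\langle Y',Y\rangle/|Y|^2\big),$$

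where $\operatorname{sat}$ is the projection onto $[-1,1]$. Otherwise it sets $\hat\alpha=0$.

If $\epsilon a_i\le\underline H\pi/2$, then the pilot is recognized correctly. Since $Y'-(\alpha/\pi)Y=N'-(\alpha/\pi)N$, we obtain

$$|\hat\alpha-\alpha|\le2\pi\epsilon a_i/|Y|\le4\epsilon a_i/\underline H.$$

In the opposite case, $|\alpha|\le\pi=O(\epsilon)a_i$ and $|\hat\alpha|\le2|Y|/\underline H=O(\epsilon)a_i$. The error is thus always $O(\epsilon)a_i$. The duration and the displacement are $O(\tau)$. ∎

### 3.3 Selecting a Consistent Model

The coefficients need not be identifiable. The next lemma instead finds a consistent model that agrees with the plant along the bounded motions that can follow.

**Lemma 3.2.** Let Assumption 2.1 hold, and fix $K,T,R,\delta>0$. There is $\eta>0$ such that the following task, started at $x^0$, is fast. Each node computes $s_i\in[0,2a_i]$ and $\hat S_i\in\mathcal C_i$. Outside an exceptional set $\mathcal N$ with $\sum_{i\in\mathcal N}a_i^2\le\delta X^2$, every node $i$ satisfies:

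1. $s_j\ge a_j/2$ for all $j\in\mathcal B(i,R)$.
2. For every solution of (3.1) on an interval $[0,t]$, $t\le T$, with $|x|_a,|u|_a\le K$, $|\omega|_a\le\eta$ and $|x(0)-x^0|_a\le\eta$,

$$\Big|\int_0^t(\hat S_i-S_i)z_i(x,u)\Big|\le\delta a_i.\tag{3.2}$$

**Proof.** *Step 1: polynomial inputs.* Take a solution as in item 2, and extend $u$ by zero to $[0,T]$. Let $v$ be the derivative of the Bernstein polynomial of degree $\ell$ of the primitive of $u$. Then $|v|_a\le K$ on $[0,T]$, and the primitives of $u$ and $v$ differ by $O(\ell^{-1/2})$ in $|\cdot|_a$. Integration by parts gives

$$\Big|\int_0^{t'}\mathcal G(x_j)(u_j-v_j)\Big|=O(\ell^{-1/2})a_j,\qquad t'\le t.$$

Let $y$ solve the undisturbed equation with input $v$ and $y(0)=x^0$. By Gronwall's inequality, for large $\ell$ and small $\eta$ the solution $y$ exists on $[0,t]$. Moreover, both $x-y$ and the primitive of $z(x,u)-z(y,v)$ are $O(\eta+\ell^{-1/2})$ in $|\cdot|_a$.

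Fix $\ell$ and $\eta$ so that replacing $(x,u)$ by $(y,v)$ changes the integral in (3.2) by at most $\delta a_i/2$, for any $\hat S_i\in\mathcal C_i$. It remains to ensure that

$$\psi=(\hat S_i-S_i)z_i(y,v)/a_i$$

satisfies $|\psi|\le\delta/(2T)$ on $[0,t]$.

*Step 2: finitely many derivatives.* The coefficients of $v$ are $O(a)$. Thus $y$ solves a polynomial differential equation, with uniformly bounded coefficients, in the Banach space with norm $|\cdot|_a$. By local existence in the complexified space, $\psi$ extends holomorphically to a neighborhood of $[0,t]$. The width of this neighborhood and the bound on $\psi$ are uniform.

Consequently there are $k\ge1$ and $\eta'>0$ such that

$$\max_{l\le k}|\psi^{(l)}(0)|\le\eta'\quad\Longrightarrow\quad|\psi|\le\delta/(2T)\ \text{ on }[0,t].\tag{3.3}$$

Otherwise, take counterexamples with $k\to\infty$, $\eta'\to0$ and convergent $t$. By Montel's theorem, a subsequence converges to a holomorphic function whose Taylor series at zero vanishes. That function is zero, a contradiction.

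*Step 3: local scales.* Using Lemma 3.1, each $j$ sends $|x_j^0|$ to every $i\in\mathcal B(j,R_1)$ with error at most $a_i/2$. Node $i$ computes $s_i$ by the formula for $a_i$, restricted to $\mathcal B(i,R_1)$, using the received values and its own exact value. Then $0\le s_i\le2a_i$.

We also have $s_i\ge a_i/2$, unless the maximum defining $a_i$ is attained only outside $\mathcal B(i,R_1)$. The sum of $a_i^2$ over such nodes is at most

$$\sum_{l>R_1}\Delta^{-l}X^2\le2^{-R_1}X^2.$$

Let $\mathcal N$ be the set of nodes within distance $\max\{R,k\}$ of them. Then $\sum_{\mathcal N}a_i^2=O(2^{-R_1})X^2$, which is at most $\delta X^2$ for large $R_1$. This proves item 1.

*Step 4: experiments.* For $l\le k$, the vector $\psi^{(l)}(0)$ is a polynomial $P_l$ of degree at most $k+1$ in the components of the jets $v_j^{(p)}(0)$, where $p\le k$ and $j\in\mathcal B(i,k)$.

Use a coloring in which nodes of equal color are more than $2k$ apart. Run one experiment of length $\tau$ for each assignment of an integer in $\{0,\dots,k+1\}$ to every triple (color, input channel, order $p\le k$). In this experiment, node $j$ applies the polynomial of degree at most $k$ whose jet is $s_j$ times the integers assigned to its color.

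At $k+1$ equally spaced instants of each experiment, every node records its state. It also records a difference quotient with a much smaller step. Afterwards, neighbors exchange the recorded states by Lemma 3.1. Node $i$ then knows $\dot x_i$ and $z_i$ at these instants, and the relation $\dot x_i=S_iz_i$ holds for its recorded values, all with errors $O(\eta'')a_i$. Here $\eta''$ can be made as small as desired after $\tau$ has been fixed.

Node $i$ chooses $\hat S_i\in\mathcal C_i$ to minimize the largest residual. Since $S_i$ is a competitor,

$$|(\hat S_i-S_i)z_i|=O(\eta'')a_i$$

at all these instants. For a small enough disturbance bound, the same holds along the undisturbed motion from the starting state of the experiment. That motion is smooth, with derivatives $O(a)$.

Interpolation therefore bounds the first $k$ derivatives, and the value, of the normalized residual at the start of the experiment by $O(\tau+\eta''\tau^{-k})$. If Step 3 is made fast enough, each experiment starts within $O(\tau)$ of $x^0$ in $|\cdot|_a$. Hence

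$$|P_l|=O(\tau+\eta''\tau^{-k})$$

at every tested jet.

The nodes of $\mathcal B(i,k)$ have distinct colors, so the tested jets form a full product grid. For $i\notin\mathcal N$, the jets of $v_j$ are $O(s_j)$ on this ball. Lagrange interpolation extends the bound to the jets of $v$. Choosing $\tau$ and then $\eta''$ small gives the premise of (3.3). Since $\tau$ can be arbitrarily small, the task is fast. ∎

### 3.4 Preventing Finite Escape

Assume (C2), and put $C_0=M_\infty+1$ and $T_0=T_\infty+1$. Regard the leading system of node $i$ as a one-node network with $|\xi(0)|=1$. Here Assumption 2.1 is vacuous, $s=a=1$, and there is no exceptional node.

Apply Lemma 3.2 with $K=C_0$ and $T=T_\infty$. Then apply the input that (C2) provides for the selected model and $\xi(0)$, followed by zero. By (3.2) and Gronwall's inequality, the motion stays within $1/8$ of the planned one until the latter reaches $|\xi|\le1/4$, provided that $\delta$, the displacement and the disturbance are small enough.

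We thus obtain a strategy whose inputs are always bounded by a constant $M_0$. Under any disturbance below a fixed positive bound, it reaches $|\xi|=1/2$ before time $T_0$ and before reaching $|\xi|=C_0$. All constants are independent of $i$.

A *round of level $r$* starts when $|x_i|=r$ and plays this strategy under the rescaling (2.3). It ends when $|x_i|$ reaches $r/2$ or $C_0r$, or when the time $T_0r^{1-d}$ has elapsed. It *succeeds* if it ends at $r/2$.

For $r\ge1$, the rescaled equation of node $i$, with coefficients $S_i+V_i$, differs from (2.2) by $O(1/r+\|V_i\|+|w_i|/r^d)$. Hence there are $r_0\ge1$ and $\varepsilon_0,\eta_0>0$ such that, if $\|V_i\|\le\varepsilon_0$,

$$\text{a round of level }r\ge r_0\text{ succeeds if }|w_i|\le\eta_0r^d\text{ throughout.}\tag{3.4}$$

The *guard with threshold $r_*$* starts a round whenever a node is not in one and $|x_i|\ge r_*$. Outside its rounds, the node applies a prescribed *background input*.

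**Lemma 3.3.** Assume (C2) and $\|V_i\|\le\varepsilon_0$. There are $r_1,\tau_1,C_1>0$ such that:

1. Let $r_*\ge r_1$, and let $x(0)$ and the background input be $O(a)$ for some envelope $a$. Then the closed loop has a unique solution. All levels are at most $\bar r=\max\{r_*,|x(0)|_\infty\}$, so $|x|_\infty\le C_0\bar r$. On bounded time intervals, $x,u=O(a)$, with constants that may depend on $\bar r$.
2. With threshold $r_1$ and zero background input, every $x(0)\in\ell^2$ gives $|x(\tau_1)|_\infty\le C_0r_1$, and $|x(t)|_2\le C_1|x(0)|_2$ on $[0,\tau_1]$.

**Proof.** Choose $r_1\ge r_0$ so that $2\Delta C_0^2r\le\eta_0r^d$ for $r\ge r_1$. This is possible because $d\ge2$.

While all levels are at most $\bar r$, we have $|w_i|\le\Delta C_0\bar r$. By (3.4), rounds of level at least $\bar r/(2C_0)$ then succeed. All other rounds end below $\bar r/2$ in any case. So no new level exceeds $\bar r$.

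In a round, $|x_i|\ge r/2$ and $|u_i|\le M_0r^{d-d'}$, so $u_i=O(|x_i|)$. Gronwall's inequality gives $x,u=O(a)$. Since $a\in\ell^2$, only finitely many nodes reach the threshold in a bounded time interval. Velocities are bounded, so rounds have a positive minimum duration. The solution can therefore be constructed uniquely from one event to the next. This proves item 1.

For item 2, suppose that all rounds in progress at or after time $t$ have level at most $\bar r$, where now $\bar r\ge2r_1$ is arbitrary. Put $\theta=T_0(\bar r/(2C_0))^{1-d}$. A round of level at least $\bar r/(2C_0)$ that ends after $t+\theta$ began after $t$, and so it succeeds. All rounds starting after $t+\theta$ therefore have level at most $\bar r/2$. From time $t+3\theta$ on, no round of higher level remains.

Apply this with $\bar r=2^kr_1,\dots,2r_1$, starting from a sufficiently large $k$. Summing the times shows that all levels equal $r_1$ from time

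$$\tau_1=6T_0C_0^{d-1}r_1^{1-d}$$

on. This proves the first bound.

Let $\bar x_i$ and $\bar w_i$ be the maxima of $|x_i|$ and $|w_i|$ on $[0,\tau_1]$. In the rest of the proof, $c$ does not depend on $r_1$. Before its first round, node $i$ satisfies

$$|\dot x_i|\le c(r_1^{d-1}|x_i|+\bar w_i).$$

Since $r_1^{d-1}\tau_1$ is a constant, its amplitude until then, and its first level, are at most $c(|x_i(0)|+r_1^{1-d}\bar w_i)$.

Each later level is $r_1$, or half the preceding level, or at most $C_0r$ after a failed round of level $r$. In the last case, (3.4) gives $r\le r_1^{1-d}\bar w_i/\eta_0$. Altogether,

$$\bar x_i\le c|x_i(0)|+cr_1^{1-d}\max_{j\in\mathcal B(i,1)}\bar x_j.$$

Increase $r_1$ so that $cr_1^{1-d}\le1/(2\Delta)$, and let $a$ be the envelope of $x(0)$. Then $|\bar x|_a\le c+|\bar x|_a/2$. Since $|\bar x|_a$ is finite by item 1, it is at most $2c$. This gives the second bound. ∎

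## 4 Composed Controller for the Infinite Network

### 4.1 Planning by Local Improvement

Suppose that the nodes hold $x_i^0$, $s_i$ and $\hat S_i$. Fix $T,M,\lambda>0$, $W\ge1$, $q\in(0,1]$ and an integer $N$. Put $h=T/N$.

A *plan* $p$ assigns to each node a tuple $p_i=(y_i^0,\dots,y_i^N,u_i^0,\dots,u_i^{N-1})$ of vectors of norm at most $M$. Its *defects* are

$$f_i^k=(y_i^{k+1}-y_i^k)/h-\hat S_iz_i(y^k,u^k).$$

Its cost is $J=\sum_iJ_i$, where

$$J_i(p)=W\Big(|y_i^0-x_i^0|^2+h\sum_k|f_i^k|^2\Big)+|y_i^N|^2+\lambda h|p_i|^2.$$

The cost is in general nonconvex. Each $J_i$ involves only the plan on $\mathcal B(i,1)$. If $b_i$ bounds $|x_i^0|$ and the plan on this ball, then $0\le J_i\le cb_i^2$. On that set, $J_i$ is Lipschitz with constant $cb_i$ in $(x_i^0,p)$ and with constant $cb_i^2$ in $\hat S_i$.

**Lemma 4.1.** Let Assumptions 2.1 and 2.2 hold. There are $K_0,R_0,\delta_0>0$ with the following property. Suppose that $s$ and $\mathcal N$ are as in Lemma 3.2 with $R=R_0$ and $\delta\le\delta_0$. Then it is a fast task to give each node its part of a plan $p$ such that $|p|_a\le K_0$ and

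$$J(p)\le5q^2X^2\quad\text{whenever some plan }p^*\text{ has }J(p^*)\le3q^2X^2.$$

**Proof.** *Step 1: a poor plan can be improved locally.* Let $\mu\in(0,1)$, and take $R$ and $\varphi_v$ from Assumption 2.2. Define

$$g_v(p)=\max\{J(p)-J(p')-\mu|p'-p|_2^2\}\ge0,$$

where $p'$ ranges over the plans that equal $p$ outside $\mathcal B(v,R)$.

Let $J(p)\le(W+1)X^2$. For each $v$, let $p^{[v]}$ be a plan with $|p_j^{[v]}-p_j|\le\beta_j$ for all $j$, where $|\beta|_2\le\mu X$. Put

$$b_i=|x_i^0|+\sum_{j\in\mathcal B(i,1)}(|p_j|+\beta_j+|p_j^*|).$$

Because $J$ dominates $\lambda h|\cdot|_2^2$, we have $|b|_2\le cX$. In this step, $c$ does not depend on $\mu$ or $R$.

For $t\in(0,1)$, let $E=\{i:\varphi_v(i)>t\}$. Let $\partial E$ consist of the endpoints of the edges that leave $E$. Replace $p^{[v]}$ by $p^*$ on $E$. Outside $\partial E$, each $J_i$ then either stays unchanged or becomes $J_i(p^*)$. Hence

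$$g_v(p^{[v]})\ge\sum_{i\in E}\Big(J_i(p)-J_i(p^*)-cb_i\!\!\sum_{j\in\mathcal B(i,1)}\!\!\beta_j-\mu b_i^2\Big)-c\sum_{i\in\partial E}b_i^2.$$

Integrate over $t$ and sum over $v$. Each node lies in $E$ with total weight $1$, and in $\partial E$ with total weight at most $\Delta\mu$. Therefore

$$\sum_vg_v(p^{[v]})\ge J(p)-J(p^*)-c\mu X^2.\tag{4.1}$$

Fix $\mu$ with $c\mu\le q^2/2$, and set $R_0=R+2$.

*Step 2: a bounded number of sweeps suffices.* Use $\chi$ colors, with nodes of equal color more than $2R+2$ apart. In one *update*, all nodes $v$ of one color try to make the change that attains $g_v$. These changes do not interact. Step 3 will show that, for any $\zeta>0$, updates can be carried out so that

$$J(p^+)\le J(p)-\sum_{v\text{ of this color}}g_v(p)-\mu|p^+-p|_2^2+\zeta X^2.\tag{4.2}$$

A *sweep* consists of one update for each color. Put

$$\gamma=\min\{\mu^3/\chi,\ q^2/2\}.$$

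Starting from $p=0$, which has cost $WX^2$, run $n_s>(W+1)/\gamma$ sweeps. Choose $\zeta$ with $n_s\chi\zeta\le q^2$. The cost then never exceeds $(W+1)X^2$.

Consider a sweep that starts at a plan with $J\ge4q^2X^2$. Let $\beta_j$ be the sum of the norms of the changes of $p_j$ during the sweep.

- If $|\beta|_2>\mu X$, the quadratic terms in (4.2) add up to at least $\mu^3X^2/\chi$, by the Cauchy–Schwarz inequality.
- Otherwise, (4.1) applies, with $p^{[v]}$ the plan at the turn of $v$. The gains then add up to at least $q^2X^2/2$.

In both cases the sweep lowers $J$ by at least $(\gamma-\chi\zeta)X^2$. This cannot happen in all $n_s$ sweeps, since $J\ge0$. Some sweep therefore starts with $J<4q^2X^2$, and the final cost is at most $5q^2X^2$.

*Step 3: updates with inexact messages.* Suppose inductively that $p=O(a)$. By Lemma 3.1, each $j$ sends $(x_j^0,p_j,s_j,s_j\hat S_j)$ to $\mathcal B(j,R_0)$ with relative error $\epsilon\le1$ in $|\cdot|_a$.

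An active node $v$ recovers $\hat S_j$ by division, using zero if the denominator is not positive. It projects its estimates of $x_j^0$, $p_j$ and $\hat S_j$ onto their known convex ranges. With these estimates, it minimizes

$$\Phi_v(p')=\sum_{i\in\mathcal B(v,R+1)}J_i(p')+\mu|p'-p|_2^2$$

over the admissible values of $p'$ on $\mathcal B(v,R)$. It sends the result to the nodes of that ball with the same accuracy. They project it onto the admissible set and adopt it.

Making no change costs $O(a_v^2)$. Because of the quadratic term, the minimizers of both the true and the estimated objective are $O(a_v)$. Thus $p^+=O(a)$, with a constant independent of $\epsilon$ and $\delta_0$. The number of updates is fixed, so this determines $K_0$.

If $v\notin\mathcal N$, then $s_j\ge a_j/2$ on $\mathcal B(v,R_0)$, and each $\hat S_j$ is recovered with error $O(\epsilon)$. The two objectives then differ by $O(\epsilon)a_v^2$ on plans of size $O(a_v)$. The adopted plan therefore exceeds the minimum of the true $\Phi_v$ by $O(\epsilon)a_v^2$. If $v\in\mathcal N$, the excess is $O(a_v^2)$.

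Summing over $v$ gives (4.2) with $\zeta=O(\epsilon+\delta_0)$. It remains to choose $\epsilon$ and $\delta_0$ small. ∎

### 4.2 Main Result

**Theorem 4.2.** Let $d\ge2$, and let Assumptions 2.1 and 2.2 hold. The following statements are equivalent.

- **(a)** Each $S\in\mathcal C$ is robustly stabilized by some controller, which may be centralized and may depend on $S$, with constants independent of $S$.
- **(b)** Conditions (C1) and (C2) hold.
- **(c)** One decentralized periodic controller robustly stabilizes every $S\in\mathcal C$, with constants independent of $S$.

In (c), the rule of node $i$ depends only on $\mathcal C_i$, the graph, and finitely many constants shared by all nodes. The implication (a)$\Rightarrow$(b) needs neither assumption.

The controller in (c) repeats the following steps.

> **Algorithm 1 (one period).**
> 1. Run the guard with threshold $r_1$ and zero background input for time $\tau_1$. Abort all rounds, and store the state as $x^0$.
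> 2. Compute $s_i$ and $\hat S_i$ by Lemma 3.2.
> 3. Compute a plan by Lemma 4.1.
> 4. For time $T$, run the guard with threshold $2M+2$ and background input $u^k$ on $[kh,(k+1)h)$. Then abort all rounds and erase the memory.

**Proof.** Clearly (c) implies (a).

*(a)$\Rightarrow$(b).* Condition (C1) follows by taking $V=0$ and $T$ so large that $Ce^{-\kappa T}\le q$.

For (C2), fix $S\in\mathcal C$, a node $i$ and a unit vector $\xi(0)$. Start from $x_i(0)=r\xi(0)$, where $r\ge1$, with all other states zero. For every admissible $V$ we have $|x|_2\le Cr$, and $|x_i|$ falls to $r/8$ within time $T_1=\kappa^{-1}\ln(8C)$.

Until that moment, the non-leading part of the drift of node $i$, including the coupling, is a vector $f(x)=O(r^{d-1})$. The non-leading part of its input matrix is $g(x_i)=O(r^{d'-1})$. The pseudoinverses of $\mathcal F^{\rm top}(x_i)$ and $\mathcal G^{\rm top}(x_i)$ are left inverses, of sizes $O(r^{-d})$ and $O(r^{-d'})$.

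Add $-f\,(\mathcal F^{\rm top})^+$ to $A_i^{\rm top}$ and $-g\,(\mathcal G^{\rm top})^+$ to $B_i^{\rm top}$. This turns the equation of node $i$ into its leading system. The corrections are $O(1/r)$, so we can fix $r$, uniformly in $i$, $S$ and $\xi(0)$, such that their combined norm is at most $\varepsilon$.

Evaluate the corrections at the multiples of a step $\tau$ and hold them in between, switching them off when $|x_i|$ reaches $r/8$. By causality, this defines an admissible perturbation inductively. The corrections are Lipschitz in $x$, while states, inputs and velocities are bounded in terms of $\sigma(r)$. Hence $x_i$ solves the leading system up to an error $O(\tau)$.

After the rescaling (2.3), we have an approximate solution of (2.2) that stays in $\{|\xi|\le C\}$ and reaches $|\xi|=1/8$ within time $r^{d-1}T_1$. Its input is bounded by $r^{d'-d}\sigma(r)$. For small $\tau$, Gronwall's inequality shows that the exact solution with the same input stays within $1/8$ of it. This is (C2).

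*(b)$\Rightarrow$(c).* We choose the parameters of Algorithm 1 in order.

**First step.** By Lemma 3.3,

$$|x^0|_\infty\le\rho:=C_0r_1,\qquad X\le C_1|x(0)|_2.$$

We may assume $C_1\ge1$. Set $q=1/(18C_1)$, and take $T$ and $M\ge2\rho$ from (C1). Put $\lambda=q^2/(3TM^2)$. Let $a$ be the envelope of $x^0$. Steps 2 and 3 will keep $|x|_a\le2$.

**Tracking in the last step.** Measure time from the beginning of Step 4. By Lemma 3.3, states and inputs in this step are bounded in $|\cdot|_\infty$ by a constant $M_1\ge M$ that does not depend on $W$ or $N$. Let $y(t)$ interpolate the planned states linearly, and put $\tilde x=x-y$. On the $k$-th subinterval,

$$\dot{\tilde x}_i=\hat S_i\big[z_i(x,u)-z_i(y^k,u^k)\big]+(S_i-\hat S_i+V_i)z_i(x,u)-f_i^k.$$

The input $u_i$ differs from $u_i^k$ only during a round. There $|x_i|\ge M+1$, and so $|\tilde x_i|\ge1$. Thus $|u_i-u_i^k|\le2M_1|\tilde x_i|$ at all times. The first term on the right therefore has $\ell^2$ norm at most $c(|\tilde x|_2+|y^{k+1}-y^k|_2)$.

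By Gronwall's inequality there is $C_2\ge1$, independent of $W$ and $N$, such that

$$|\tilde x(T)|_2\le C_2\Big[|y^0-x^0|_2+\Big(h\sum_k|f^k|_2^2\Big)^{1/2}+\Big(h\sum_k|y^{k+1}-y^k|_2^2\Big)^{1/2}+\Theta\Big].\tag{4.3}$$

Here $\Theta$ is the $\ell^2$ displacement during Steps 2 and 3, plus

$$\sup_{t\le T}\Big|\int_0^t(S-\hat S+V)z(x,u)\Big|_2.$$

Set $W=C_2^2$.

**Existence of a good plan.** Since $\mathcal C$ is a product, the independently selected matrices $\hat S_i$ form a consistent network. Apply (C1) to this network and $x^0$. Sample the resulting trajectory at the times $kh$, and average its input over the subintervals. This gives a plan $p^*$.

Because $z$ is affine in $u$, the defects of $p^*$ have $\ell^2$ norm $O(h)X$. Its terminal and quadratic terms each contribute at most $q^2X^2$ to the cost. Hence $J(p^*)\le3q^2X^2$ for large $N$.

For any plan with $J\le5q^2X^2$, the bound

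$$|y^{k+1}-y^k|_2\le h\big(|f^k|_2+c|y^k|_2+c|u^k|_2\big)$$

shows that the third term in (4.3) is $O(h)X$. Fix $N$ so large that $J(p^*)\le3q^2X^2$ and this term, multiplied by $C_2$, is at most $qX$.

**Accuracy of the protocols.** Lemma 4.1 now provides $K_0$, $R_0$ and $\delta_0$. Since the background input is at most $K_0a$, Lemma 3.3 provides $K$ such that $|x|_a,|u|_a\le K$ in Step 4.

Apply Lemma 3.2 with $K$, $T$, $R_0$ and a small $\delta\le\delta_0$. Make Steps 2 and 3 fast enough that Step 4 starts within the tolerance $\eta$ of that lemma. Finally, choose $\varepsilon\le\varepsilon_0$ so small that the disturbance $\omega=Vz=O(\varepsilon)a$ meets all of the finitely many bounds imposed so far.

Use (3.2) outside $\mathcal N$, and the trivial bound $O(a_i)$ on $\mathcal N$. This shows that $\Theta$ is at most the displacement plus $O(\delta+\sqrt\delta+\varepsilon)X$. We can therefore make these choices so that $C_2\Theta\le qX$.

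**Conclusion.** The computed plan has $J\le5q^2X^2$. The first two terms in (4.3), multiplied by $C_2$, are each at most $\sqrt J$, and so is $|y^N|_2$. At the end of the period, the norm of the state is thus at most

$$(3\sqrt5+2)qX\le9qX\le\tfrac12|x(0)|_2.$$

Within a period, $|x|_2$ is at most a fixed multiple of its value at the start of that period. This proves exponential decay.

The peak bounds follow from Lemma 3.3, and from $x,u=O(a)$ with $a_i\le\rho$ in Steps 2–4. In Step 1, $|u_i|$ is at most $|x_i|$ times a constant that depends only on $|x(0)|_\infty$. This gives the $\ell^2$ bound on $u$.

Each node uses only its own state, and its own data enter only through $\mathcal C_i$ and the shared constants. ∎

The theorem also identifies the networks for which collecting better data must eventually succeed.

**Corollary 4.3.** Let $d\ge2$, let Assumption 2.2 hold, and let Assumption 2.1 hold on a uniform neighborhood of the true network $S^*$.

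1. If $S^*$ itself satisfies (C1) and (C2), there is $\varepsilon_*>0$ such that (c) holds for all data with $\mathbf Q_i$ of full row rank and $\|\Lambda_i\|\le\varepsilon_*\sigma_{\min}(\mathbf Q_i)$ for all $i$.
2. Otherwise, (c) fails for all data.

**Proof.** For item 1, Theorem 4.2 applied to $\{S^*\}$ gives a controller with some margin $\varepsilon$. Every consistent model satisfies $\|(S_i-S_i^*)\mathbf Q_i\|\le2\|\Lambda_i\|$, and hence $\|S_i-S_i^*\|\le2\varepsilon_*$. For small $\varepsilon_*$, Assumption 2.1 holds for $\mathcal C$, and (a) holds with margin $\varepsilon/2$. Theorem 4.2 gives (c). Item 2 follows from (a)$\Rightarrow$(b), since $S^*\in\mathcal C$. ∎

### 4.3 Linear Subsystems

**Theorem 4.4.** Let $d=1$ and $d'=0$, and let Assumption 2.1 hold on any graph of bounded degree. Suppose that there are $C,\kappa>0$ such that, for every $S\in\mathcal C$ and $x(0)\in\ell^2$, some input gives

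$$|x(t)|_2+|u(t)|_2\le Ce^{-\kappa t}|x(0)|_2.$$

Then one decentralized periodic controller gives such an estimate, with other constants, for all $S\in\mathcal C$ and all sufficiently small perturbations $V$. The hypothesis is also necessary.

**Proof.** Necessity is immediate. For sufficiency, note that $z$ is now linear, so Lemmas 3.1 and 3.2 hold with constants independent of $\rho$. Omit Step 1 of Algorithm 1 and the guard in Step 4. Drop the bound $M$ on plan entries and the projections of states and plans. The hypothesis supplies the $\ell^2$ bounds in (C1), and the peak bounds are no longer used.

Property A was needed only for (4.1). To replace it, take $R=0$ and $\mu=1$. The cost $J$ is now a convex quadratic with bounded Hessian of finite range. Hence $g_v(p)\ge c|\nabla_vJ(p)|^2$, and for some $c',c''>0$,

$$\sum_vg_v(p^{[v]})\ge c'|\nabla J(p)|_2^2-c''|\beta|_2^2\ge4c'\lambda h\,\big(J(p)-J(p^*)\big)-c''|\beta|_2^2.$$

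The second inequality is strong convexity. In a sweep that starts with $J\ge4q^2X^2$, either $|\beta|_2^2$ or the sum of the gains is therefore at least a fixed multiple of $X^2$. Step 2 of Lemma 4.1 applies with a new $\gamma>0$. The rest of the proof of Theorem 4.2 is unchanged, with $C_1=1$. ∎

## 5 Case Studies

### 5.1 A Network Without Local ISS Lyapunov Functions

For $i\in\mathbb Z$, with $d=3$ and $d'=0$, consider

$$\dot x_{1,i}=x_{1,i}-x_{1,i}^3+2x_{2,i+1}+x_{2,i-1},\qquad\dot x_{2,i}=u_i.$$

In an isolated subsystem, the unstable first coordinate is unaffected by the input. No subsystem has an ISS Lyapunov function, so the small-gain design of Zaker et al. (2026a) cannot succeed with any data.

The leading system is $\dot\xi_1=-\xi_1^3$, $\dot\xi_2=\nu$, so (C2) holds. The products $D_{ij}B_j$ have norm $1$ or $2$, so Assumption 2.1 holds near this network.

The operator $(\mathcal Av)_i=2v_{i+1}+v_{i-1}$ is invertible on both $\ell^2$ and $\ell^\infty$. Prescribe $x_1(t)$ on $[0,1]$ as the cubic polynomial with the given initial value and derivative, and with zero final value and derivative. Then

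$$x_2=\mathcal A^{-1}(\dot x_1-x_1+x_1^3),\qquad u=\dot x_2,$$

with the cube taken componentwise, steers the network to zero with the bounds in (C1). By Corollary 4.3, sufficiently accurate data yield a decentralized globally stabilizing controller.

### 5.2 One-Way Coupling

The cascade $\dot x_1=u_1$, $\dot x_2=x_2-x_2^3+x_1$ satisfies (C1) and (C2) by the same argument. A decentralized stabilizing controller must produce $u_1=0$ when the history of $x_1$ is zero. The state $(0,1)$ is then a closed-loop equilibrium, so no such controller exists. Assumption 2.1 therefore cannot simply be omitted.

### 5.3 An Obstruction at Infinity

The planar example in Section 5.3 of Zaker et al. (2026a) has first equation $\dot x_{1,i}=x_{2,i}$ and uses the full quadratic dictionary. Its leading system has $\dot\xi_1=0$, so (C2) fails. By Theorem 4.2, no controller stabilizes it robustly in the sense of Definition 2.3, even with centralized information.

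The mechanism is visible directly. Adding $\varepsilon(x_{1,i}^2+x_{2,i}^2)$ to the first equation causes finite escape from large positive $x_{1,i}$, whatever the input.

## 6 Conclusion

For polynomial networks with two-way coupling on bounded-degree graphs with property A, noisy data permit robust decentralized global stabilization exactly when the consistent networks are uniformly controllable in the bulk and at infinity. Neither decentralization nor ignorance of the model adds a further obstruction.

This is an existence result. The controller probes the plant online and solves nonconvex local problems, and its time slots and robustness margin may be extremely small. We give no efficient test for (C1) and (C2). The exact condition for one-way interconnections, and the necessity of property A in the polynomial case, are not settled here.
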